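# A Short Proof of the Hermitian Matrix Rank-One Decomposition Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai, Huang and Zhang proved that a Hermitian positive semidefinite matrix of rank $r\ge3$ is a sum of $r$ rank-one matrices which share equally its inner products with two given Hermitian matrices and, except for the last two terms, with a third one. We give a short constructive proof of this theorem and of its two companions on rank-one solutions of matrix equations. The companions need order at least three, and the one on four equations needs a regularity condition. The proof rests on one observation: a real pencil of $3\times3$ Hermitian matrices has a singular member, and a null vector of that member reduces a problem about three matrices to a problem about two. No convexity theorem or topological argument is used, and the two-matrix result is proved as well. The constructions take polynomial time in the real-number model with square roots and real roots of cubics.

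**Keywords:** rank-one decomposition, Hermitian form, matrix pencil, joint numerical range.

**Mathematics Subject Classification:** 15A60, 15A63, 90C22.

## 1 Introduction

Rank-one decompositions are a standard means of recovering a solution of a quadratic program from its semidefinite relaxation. Sturm and Zhang [11] showed how to split a real positive semidefinite matrix into rank-one terms having equal inner products with one given matrix. Huang and Zhang [9] handled two matrices in the complex case. Ai, Huang and Zhang [1] then admitted a third matrix, and deduced a result for four. Their proof depends on solving three quadratic equations in three complex unknowns [1, Lemma 3.1]. This takes an appendix with four auxiliary lemmas, polar coordinates and several case distinctions.

If one asks only for existence, the heart of the matter is the convexity of the joint numerical range of three Hermitian matrices of order at least three. That theorem is due to Au-Yeung and Poon [3], following unpublished work of Bohnenblust. Other proofs use a continuous deformation (Au-Yeung and Tsing [4]), the Hopf fibration (Binding [5]), or the connectedness of level sets (Lyubich and Markus [10]). Damm and Faßbender [6] gave a constructive proof of the real analogue through a quartic equation. For three Hermitian matrices they appeal to the convexity theorem [6, Proposition 13], as does the recent paper [12].

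In this paper we prove all three theorems of [1], including their algorithmic assertions, by a shorter route. The task is to find a common zero of three Hermitian forms, and it reduces to order three. There, after a linear recombination, the first matrix has a null vector $a$. If $b$ is any zero of the first form, then that form vanishes on the *whole* span of $a$ and $b$. Only two forms remain on this span, and the two-matrix result supplies both a suitable $b$ and the final vector. Thus the appendix of [1] is replaced by one root of a determinant and repeated use of the elementary two-matrix step.

Several ingredients are borrowed. Proposition 3.1 and its proof come from [11, 9]. The deflation in Subsection 3.1 is that of [7, 6], and the deduction of Theorem 2.3 is that of [1]. Passing to a singular member of a pencil is the classical way to intersect two conics, and a different cubic equation occurs in [1, Lemma A.4]. Degenerate planes play a role in [4], and the case of a plane on which one form vanishes identically is treated in [2, proof of Theorem 3.7, Subcase 3.3]. Our contribution is the proof of Lemma 3.2, which produces a suitable plane directly from a null vector. We have not found this argument in the literature.

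Section 2 states the three theorems and Section 3 proves them. Section 4 derives the convexity theorem. Section 5 records the main step as an algorithm and works through an example.

**Notation.** We write $\mathcal H^n$ for the $n\times n$ Hermitian matrices, $\mathcal H^n_+$ for the positive semidefinite ones, and $A\bullet X=\operatorname{tr}(AX)$ for $A,X\in\mathcal H^n$. We abbreviate
$$A[v]=v^{\mathrm H}Av=A\bullet vv^{\mathrm H}.$$
A *common zero* of some Hermitian matrices is a **nonzero** vector $v$ with $A[v]=0$ for each of them. If $X=\sum_{i=1}^r v_iv_i^{\mathrm H}$ and $r=\operatorname{rank}(X)$, then the $v_i$ form a basis of $\operatorname{Range}(X)$.

An *operation* is an arithmetic operation, a comparison or a square root of real numbers, or the extraction of a real root of a real cubic. The construction in [1] also takes such roots exactly; see its equation (A.16). Bit complexity is not considered. Pivoted Cholesky factorization writes any $X\in\mathcal H^n_+$ as $VV^{\mathrm H}$, with $\operatorname{rank}(X)$ columns in $V$, in $O(n^3)$ operations.

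## 2 The Main Results

The following are Theorems 2.1–2.3 of [1], with explicit operation counts. The first gives a complete decomposition.

**Theorem 2.1.** *Let $A_1,A_2,A_3\in\mathcal H^n$, and let $X\in\mathcal H^n_+$ have rank $r\ge3$. In $O(n^3+r^4)$ operations one can find $x_1,\dots,x_r$ with $X=\sum_{i=1}^r x_ix_i^{\mathrm H}$ and*
$$
\begin{cases}
A_1[x_i]=A_1\bullet X/r, & i=1,\dots,r,\\
A_2[x_i]=A_2\bullet X/r, & i=1,\dots,r,\\
A_3[x_i]=A_3\bullet X/r, & i=1,\dots,r-2.
\end{cases}
$$

The second asks for a single vector. It also covers rank two, where one extra direction is allowed.

**Theorem 2.2.** *Let $n\ge3$ and $A_1,A_2,A_3\in\mathcal H^n$, and let $X\in\mathcal H^n_+$ have rank $r\ge2$. If $r=2$, let any $z\notin\operatorname{Range}(X)$ be given. In $O(n^3)$ operations one can find $y\neq0$ with*
$$A_j[y]=A_j\bullet X,\qquad j=1,2,3,$$
*and with the following properties.*

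*(i) If $r\ge3$, then $y\in\operatorname{Range}(X)$, and $X-\frac1r yy^{\mathrm H}$ is positive semidefinite of rank $r-1$.*

*(ii) If $r=2$, then $y\in\operatorname{Range}(X)+\mathbf Cz$, and $X+zz^{\mathrm H}-\frac12yy^{\mathrm H}$ is positive semidefinite of rank $2$.*

The third adds an equation, under a regularity condition.

**Theorem 2.3.** *Let $n$, $X$, $r$ and $z$ be as in Theorem 2.2. Let $A_1,\dots,A_4\in\mathcal H^n$ satisfy*
$$(A_1\bullet Y,\dots,A_4\bullet Y)\ne(0,0,0,0)\quad\text{for every nonzero }Y\in\mathcal H^n_+. \tag{2.1}$$
*In $O(n^3)$ operations one can find $y\ne0$ with $A_j[y]=A_j\bullet X$ for $j=1,\dots,4$, where $y\in\operatorname{Range}(X)$ if $r\ge3$, and $y\in\operatorname{Range}(X)+\mathbf Cz$ if $r=2$.*

The restriction on the order cannot be dropped. The three Pauli matrices are traceless and have no common zero [1, Example 1]. Every nontrivial real combination of them is nonsingular, and this is exactly what cannot happen in order three.

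## 3 Proofs of the Main Results

We use two tools. The first is the two-matrix decomposition of [9], which we prove for completeness.

**Proposition 3.1.** *Let $B_1,B_2\in\mathcal H^m$, and let $Y\in\mathcal H^m_+$ have rank $k\ge1$ and satisfy $B_1\bullet Y=B_2\bullet Y=0$. In $O(m^3)$ operations one can write $Y=\sum_{i=1}^k v_iv_i^{\mathrm H}$, where every $v_i$ is a common zero of $B_1$ and $B_2$.*

*Proof.* Factor $Y=\sum_{i=1}^k v_iv_i^{\mathrm H}$, and suppose first that $B_1[v_i]=0$ for all $i$. The numbers $B_2[v_i]$ sum to zero. Unless they all vanish, two of the vectors, $a$ and $b$, satisfy $B_2[a]>0>B_2[b]$.

Multiply $b$ by a number of modulus one so that $\operatorname{Re}(a^{\mathrm H}B_1b)=0$. Then the form of $B_1$ vanishes on all real combinations of $a$ and $b$. The real quadratic $t\mapsto B_2[a+tb]$ has constant and leading coefficients of opposite signs, so it has a real root $t$. Replace $a$ and $b$ by
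$$\frac{a+tb}{\sqrt{1+t^2}}\qquad\text{and}\qquad\frac{b-ta}{\sqrt{1+t^2}}.$$
This preserves $aa^{\mathrm H}+bb^{\mathrm H}$ and the equations $B_1[v_i]=0$, and it lowers the number of indices with $B_2[v_i]\ne0$. We finish after fewer than $k$ steps, each costing $O(m^2)$ operations.

In general, run this procedure first for the pair $(0,B_1)$, and then for $(B_1,B_2)$. □

The second tool is the key step.

**Lemma 3.2.** *Let $m\ge3$ and $B_1,B_2,B_3\in\mathcal H^m$. Given a nonzero $Y\in\mathcal H^m_+$ with $B_j\bullet Y=0$ for $j=1,2,3$, one can find a common zero of $B_1,B_2,B_3$ in $O(m^3)$ operations.*

*Proof.* **The case $m=3$.** An invertible real linear recombination of $B_1,B_2,B_3$ changes neither the hypothesis nor the common zeros. We make two such changes.

First, we make $B_1$ singular. If $B_2$ is singular, exchange it with $B_1$. Otherwise $\det(B_1+tB_2)$ is a real cubic in $t$, and we replace $B_1$ by $B_1+tB_2$ for a real root $t$. Choose $a\neq0$ with $B_1a=0$.

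Second, we may assume $(B_2[a],B_3[a])\ne(0,0)$, since otherwise $a$ is a common zero. Recombine $B_2$ and $B_3$ so that this pair becomes $(0,1)$. Thus
$$B_1a=0,\qquad B_2[a]=0,\qquad B_3[a]=1. \tag{3.1}$$

Now write $Y=\sum_i v_iv_i^{\mathrm H}$ as in Proposition 3.1. Since $\sum_iB_3[v_i]=0$, one of these vectors, $b$, has $B_3[b]\le0$. If $B_3[b]=0$, then $b$ is a common zero. Otherwise we scale $b$ so that
$$B_1[b]=0,\qquad B_2[b]=0,\qquad B_3[b]=-1. \tag{3.2}$$

By (3.1) and (3.2), the matrix $Z=aa^{\mathrm H}+bb^{\mathrm H}$ satisfies $B_2\bullet Z=B_3\bullet Z=0$. Proposition 3.1, applied to $B_2,B_3$ and $Z$, gives a common zero $u$ of $B_2$ and $B_3$ in $\operatorname{Range}(Z)$, say $u=\lambda a+\mu b$. Because $B_1a=0$, we also have
$$B_1[u]=|\mu|^2B_1[b]=0.$$

**The case $m>3$.** Write $Y=\sum_i v_iv_i^{\mathrm H}$ as in Proposition 3.1. If some $B_3[v_i]$ vanishes, we are done. Otherwise two of the vectors can be scaled to $p$ and $q$ with $B_3[p]=1$ and $B_3[q]=-1$. Append a third column to obtain a matrix $W=[p,q,w]$ of rank three. Then
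$$(W^{\mathrm H}B_jW)\bullet\operatorname{diag}(1,1,0)=B_j[p]+B_j[q]=0,\qquad j=1,2,3.$$
The first case gives a common zero $u$ of the matrices $W^{\mathrm H}B_jW$, and $Wu$ is a common zero of the $B_j$.

Altogether we used Proposition 3.1 at most three times, at most one cubic, and $O(m^3)$ further operations. □

In the rest of this section, $\delta_j=A_j\bullet X$.

### 3.1 Proof of Theorem 2.1

Factor $X=VV^{\mathrm H}$ with $r$ columns in $V$, and put
$$B_j=V^{\mathrm H}A_jV-\frac{\delta_j}{r}I_r,\qquad j=1,2,3.$$
These matrices are traceless, and $B_j[u]=A_j[Vu]-\delta_j/r$ for every unit vector $u$. It suffices to find an orthonormal basis $u_1,\dots,u_r$ of $\mathbf C^r$ consisting of common zeros of $B_1,B_2$, the first $r-2$ of which are also zeros of $B_3$. Indeed, the vectors $x_i=Vu_i$ then satisfy the required equations, and $\sum_i x_ix_i^{\mathrm H}=VV^{\mathrm H}=X$.

Suppose that $s\ge0$ orthonormal common zeros $u_1,\dots,u_s$ of all three matrices have been found. Let the columns of $Q$ complete them to an orthonormal basis. Then
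$$(Q^{\mathrm H}B_jQ)\bullet I_{r-s}=\operatorname{tr}B_j-\sum_{i=1}^sB_j[u_i]=0,\qquad j=1,2,3.$$
If $r-s\ge3$, Lemma 3.2 gives a unit common zero $u$ of the matrices $Q^{\mathrm H}B_jQ$, and we continue with $u_{s+1}=Qu$.

If $r-s=2$, Proposition 3.1 gives $I_2=v_1v_1^{\mathrm H}+v_2v_2^{\mathrm H}$ with common zeros $v_1,v_2$ of $Q^{\mathrm H}B_1Q$ and $Q^{\mathrm H}B_2Q$. The square matrix $[v_1,v_2]$ is then unitary, so $Qv_1$ and $Qv_2$ complete the basis.

There are $r-1$ rounds of $O(r^3)$ operations each. The remaining work is $O(n^3)$. □

### 3.2 Proof of Theorem 2.2

Factor $X=V_0V_0^{\mathrm H}$ with $r$ columns in $V_0$. Let $V=V_0$ if $r\ge3$, and $V=[V_0,z]$ if $r=2$. In both cases $V$ has $m=\max\{r,3\}$ linearly independent columns. Put
$$B_j=V^{\mathrm H}A_jV-\frac{\delta_j}{r}I_m,\qquad j=1,2,3,$$
and let $Y$ be the $m\times m$ diagonal matrix with $r$ leading ones and zeros elsewhere. Then $VYV^{\mathrm H}=X$ and $\operatorname{tr}Y=r$, so $B_j\bullet Y=0$.

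Lemma 3.2 gives a unit common zero $u$ in $O(m^3)$ operations. The vector $y=\sqrt r\,Vu$ is nonzero, lies in $\operatorname{Range}(V)$, and satisfies $A_j[y]=\delta_j$. Moreover,
$$VV^{\mathrm H}-\tfrac1r yy^{\mathrm H}=V(I_m-uu^{\mathrm H})V^{\mathrm H}$$
is positive semidefinite of rank $m-1$. This proves both (i) and (ii). □

### 3.3 Proof of Theorem 2.3

Condition (2.1) with $Y=X$ shows that some $\delta_j$ is nonzero, say $\delta_4$. Apply Theorem 2.2 to the matrices $A_j-(\delta_j/\delta_4)A_4$, $j=1,2,3$, whose inner products with $X$ vanish. We obtain a nonzero $y$ in the required subspace with
$$A_j[y]=t\delta_j\quad(j=1,\dots,4),\qquad\text{where } t=A_4[y]/\delta_4.$$
Hence $A_j\bullet(yy^{\mathrm H}-tX)=0$ for all four $j$. If $t\le0$, the matrix $yy^{\mathrm H}-tX$ is nonzero and positive semidefinite, contrary to (2.1). So $t>0$, and $y/\sqrt t$ is the required vector. □

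## 4 A Theoretical Implication

The convexity theorem was not used above, and it follows at once from Lemma 3.2.

**Corollary 4.1** (Au-Yeung and Poon [3]). *For $n\ge3$ and $A_1,A_2,A_3\in\mathcal H^n$, the set*
$$\{(A_1[x],A_2[x],A_3[x]) : x\in\mathbf C^n,\ \|x\|=1\}$$
*is convex.*

*Proof.* Let $p,q$ be unit vectors and $0\le\theta\le1$. Put $Y=\theta pp^{\mathrm H}+(1-\theta)qq^{\mathrm H}$ and $B_j=A_j-(A_j\bullet Y)I_n$. Since $\operatorname{tr}Y=1$, we have $B_j\bullet Y=0$. A unit common zero $x$ of the $B_j$ satisfies $A_j[x]=\theta A_j[p]+(1-\theta)A_j[q]$ for $j=1,2,3$. □

## 5 Algorithm and an Example

Apart from Proposition 3.1 and standard linear algebra (see [8]), all three constructions need only the following routine. Theorem 2.1 calls it at most $r-2$ times, and Theorems 2.2 and 2.3 at most once.

**Algorithm 1: A common zero in order three**

**Input:** $B_1,B_2,B_3\in\mathcal H^3$ and a nonzero $Y\in\mathcal H^3_+$ with all $B_j\bullet Y=0$.

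**Output:** A common zero of $B_1,B_2,B_3$.

1. Make $B_1$ singular as in the proof of Lemma 3.2, and find $a\ne0$ with $B_1a=0$.
2. Let $\beta=B_2[a]$ and $\gamma=B_3[a]$. If both vanish, return $a$. Otherwise replace $(B_2,B_3)$ by $\big(\gamma B_2-\beta B_3,\ (\beta B_2+\gamma B_3)/(\beta^2+\gamma^2)\big)$.
3. Apply Proposition 3.1 to $B_1,B_2,Y$, and select a vector $b$ with $B_3[b]\le0$. If $B_3[b]=0$, return $b$.
4. Apply Proposition 3.1 to $B_2,B_3$ and $aa^{\mathrm H}+bb^{\mathrm H}/|B_3[b]|$, and return either resulting vector.

**Example 1.** The following instance of Theorem 2.2 is solved numerically in [1, Subsection 3.2]:
$$
A_1=\begin{bmatrix}1&0&1\\0&0&0\\1&0&1\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\quad
A_3=\begin{bmatrix}1&\boldsymbol i&0\\-\boldsymbol i&0&0\\0&0&1\end{bmatrix},\quad X=I_3.
$$
It can be done by hand. Here $(\delta_1,\delta_2,\delta_3)=(2,0,2)$, and $A_2$ has the null vector $a=(1,0,-1)^{\mathrm T}$. Recombine the traceless matrices $A_j-\frac{\delta_j}{3}I_3$ into
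$$B_1=A_2,\qquad B_2=A_1+2A_3-2I_3,\qquad B_3=3A_3-2I_3,$$
so that $B_2[a]=0$ and $B_3[a]=2$.

Any common zero $b$ of $B_1,B_2$ with $B_3[b]<0$ will serve. We take $b=(1,2\boldsymbol i,3)^{\mathrm T}$, for which $B_3[b]=-10$. The numbers $a^{\mathrm H}B_2b=-4$ and $a^{\mathrm H}B_3b=-8$ are real. Hence, for real $t$, the vector $b+\boldsymbol i\,ta$ is a common zero of $B_1,B_2$, and $B_3[b+\boldsymbol i\,ta]=2t^2-10$. Taking $t=\sqrt5$ and scaling to squared length $3$ gives
$$y=\frac1{\sqrt8}\big(1+\boldsymbol i\sqrt5,\ \ 2\boldsymbol i,\ \ 3-\boldsymbol i\sqrt5\big)^{\mathrm T}.$$
Then $(A_1[y],A_2[y],A_3[y])=(2,0,2)$, and $X-\frac13yy^{\mathrm H}$ is an orthogonal projection of rank two.
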